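# Sharp and width-independent bounds on the weights of best approximations by characteristic functions of half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kainen, Kůrková, and Vogt proved that linear combinations of $n$ characteristic functions of half-spaces form an approximatively compact subset of $\mathcal L_p([0,1]^d)$. We prove a quantitative form of this theorem for every probability measure that vanishes on hyperplanes. A bounded function $f$ has a best approximation with coefficients at most $W_n\|f\|_\infty$, where $W_n=n^{(1/2+o(1))n}$ is the largest norm of the inverse of a zero-one matrix of order $n$. This constant is optimal for every $n$ and $p$. For least squares approximation with a free constant term and a measure of Cauchy type, the coefficients are bounded independently of $n$.

**Keywords.** Best approximation, approximatively compact, Heaviside perceptron networks, output weights, hemispherical transform.

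## 1 Introduction

In approximation by $n$ terms from a given family, both the terms and their coefficients are free. When the terms are nearly dependent, a small function can have very large coefficients. This is the main obstacle to the existence of best approximations. For many neural networks it forces the weights along minimizing sequences to diverge [11].

For Heaviside perceptron networks, Kainen, Kůrková, and Vogt [6] showed that minimizing sequences in $\mathcal L_p([0,1]^d)$, $p\in[1,\infty)$, have convergent subsequences. Their theorem followed work of Chui, Li, and Mhaskar [3] and Kůrková [8]. They later extended it to compact families of characteristic functions on general measure spaces [7]. These theorems are qualitative and leave open the size of the optimal coefficients.

We bound the coefficients in terms of the supremum of the function being approximated. Theorem 3.1 contains the theorem of [6] and gives the exact constant that is valid for all dimensions and measures. Theorem 4.1 shows that, for least squares approximation under a class of measures that is dense among the absolutely continuous ones, there is a bound that does not depend on the number of half-spaces.

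## 2 Heaviside perceptron networks

Throughout, $\mu$ is a Borel probability measure on $\mathbb R^d$ that gives no mass to any hyperplane. Lebesgue measure on $[0,1]^d$ is an example. Functions equal $\mu$-a.e. are identified.

Let $\vartheta$ be the characteristic function of $[0,\infty)$, and let
$$H_d=\{x\mapsto\vartheta(v\cdot x+b): v\in\mathbb R^d,\ b\in\mathbb R\}.$$
The set $span_nH_d$ consists of the functions $\sum_{j=1}^na_jh_j$ with $h_j\in H_d$. We call the $h_j$ *units* and the real numbers $a_j$ *weights*. Bounds on weights refer to their absolute values.

For $p<\infty$ the set $H_d$ is a continuous image of the sphere $S^d$ in $\mathcal L_p(\mu)$, so it is compact (cf. Gurvits and Koiran [5]). Hence the members of $span_nH_d$ with weights at most a given number form a compact set.

A sequence $g_k$ in a subset $Y$ of a normed space is *minimizing* for $f$ if $\|f-g_k\|$ tends to $\|f-Y\|=\inf_{g\in Y}\|f-g\|$. The set $Y$ is *proximinal* if this infimum is always attained. It is *approximatively compact* if every minimizing sequence has a subsequence converging in $Y$.

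Define
$$W_n=\max\{\|A^{-1}\|_{\ell_\infty\to\ell_\infty}: A\in\{0,1\}^{n\times n}\text{ invertible}\}.$$
Alon and Vu [1] showed that the largest entry of such an inverse has size $n^{(1/2+o(1))n}$. The same is therefore true of $W_n$.

## 3 Existence of a best approximation with bounded weights

**Theorem 3.1** *Let $n,d$ be positive integers.*

*(i) Let $p\in[1,\infty)$, $f\in\mathcal L_\infty(\mu)$, and $g\in span_nH_d$. There is a combination $g'$ of the same units, with weights at most $W_n\|f\|_\infty$, such that*
$$\|g-g'\|_p^p\le\|f-g\|_p^p-\|f-span_nH_d\|_p^p .$$

*(ii) The set $span_nH_d$ is approximatively compact in $\mathcal L_p(\mu)$ for $p\in[1,\infty)$ and proximinal for $p=\infty$. For each $p\in[1,\infty]$, every bounded $f$ has a best approximation with weights at most $W_n\|f\|_\infty$. For $p<\infty$ all its best approximations can be written in this way.*

*(iii) In (i) and (ii), $W_n$ may be replaced by $(C_d\,n^{1/2-1/(2d)})^n$, where $C_d$ depends only on $d$.*

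*(iv) For each $n$ there is a measure with bounded density on $[0,1]^n$ for which, whatever $p\in[1,\infty]$, the constant $W_n$ in (ii) cannot be lowered.*

The proof uses two lemmas. The first is a variant of the principle that weighted least squares solutions lie in the convex hull of the solutions of square subsystems (see Ben-Tal and Teboulle [2]).

**Lemma 3.2** *Let $S\subseteq\{0,1\}^n$ contain the coordinate vectors. Let $W(S)$ be the maximum of $\|A^{-1}\|_{\ell_\infty\to\ell_\infty}$ over invertible matrices with rows in $S$. For $a\in\mathbb R^n$ and $M\ge0$ there is $a'$ with $\|a'\|_\infty\le W(S)M$ such that, for every $s\in S$, the number $s\cdot a'$ lies between $s\cdot a$ and the point of $[-M,M]$ nearest to $s\cdot a$.*

**Proof.** Let $\Pi$ be the polyhedron of those $b\in\mathbb R^n$ that satisfy, for every $s\in S$,
$$s\cdot b=s\cdot a\ \text{ if }|s\cdot a|\le M,\qquad s\cdot b\ge M\ \text{ if }s\cdot a>M,\qquad s\cdot b\le-M\ \text{ if }s\cdot a<-M .$$
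It contains $a$, and it contains no line because $S$ spans $\mathbb R^n$. By the Minkowski–Weyl theorem, $a=a'+z$, where $a'$ is a convex combination of vertices of $\Pi$ and $z$ is in its recession cone.

Each vertex solves a system $Ab=y$ in which $A$ is invertible with rows in $S$ and $\|y\|_\infty\le M$. This gives the bound on $a'$. In the three cases above we have $s\cdot z=0$, $s\cdot z\ge0$, and $s\cdot z\le0$, respectively. Together with $a'\in\Pi$, this gives the remaining assertion. □

**Lemma 3.3** *Let $h_1,\dots,h_n$ be linearly independent characteristic functions, and let $a_1,\dots,a_n$ be linearly independent over $\mathbb Q$. If $\sum_{j=1}^n a_jh_j=\sum_{j=1}^nc_jh'_j$ with characteristic functions $h'_j$, then the $h_j$ and the $h'_j$ have the same linear span.*

**Proof.** The values that $h=(h_1,\dots,h_n)$ takes on sets of positive measure span $\mathbb Q^n$. So each $a_j$ is a rational combination of $c_1,\dots,c_n$. Counting dimensions over $\mathbb Q$ gives $c=Ra$ with $R$ rational and invertible. Then $a\cdot(h-R^Th')=0$ a.e. The second factor is a rational vector, so $h=R^Th'$ a.e. □

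**Proof of Theorem 3.1.** (i) Write $g=\sum a_jh_j$. Apply Lemma 3.2 with $M=\|f\|_\infty$, letting $S$ consist of the coordinate vectors and all vectors $(h_1(x),\dots,h_n(x))$. Put $g'=\sum a'_jh_j$. Then $g'(x)$ lies between $f(x)$ and $g(x)$ a.e., so
$$|f-g'|^p+|g-g'|^p\le|f-g|^p. \tag{1}$$
Integration gives (i).

(ii) Let $p<\infty$, let $g_k$ be minimizing for $f\in\mathcal L_p(\mu)$, and put $e=\|f-span_nH_d\|_p$. Apply (i) to a bounded function within distance $\varepsilon$ of $f$. We obtain functions $g'_k$ in a fixed compact set with
$$\limsup_k\|g_k-g_k'\|_p^p\le(e+\varepsilon)^p-\max(e-\varepsilon,0)^p.$$
Since $\varepsilon$ is arbitrary, $\{g_k\}$ is totally bounded. A subsequence therefore converges in norm and a.e. to some $g$.

Each $g_k$ takes at most $2^n$ values. The same holds for $g$ outside a null set, so $g$ is bounded. By (i) with $g$ as the target, $g$ is a limit of combinations with uniformly bounded weights. Hence $g\in span_nH_d$, which proves approximative compactness. If $g$ is a best approximation to a bounded $f$, then (i) gives $g'=g$.

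For $p=\infty$, (1) shows that replacing $g_k$ by $g_k'$ keeps a sequence minimizing. A subsequence of the $g'_k$ converges a.e. to a combination with weights at most $W_n\|f\|_\infty$, and this limit is a best approximation.

(iii) We estimate $W(S)$ for the set $S$ used in (i). Matoušek [10] proved that any $k$ points of $\mathbb R^d$ can be given signs $\pm1$ whose sum over each half-space is $O_d(k^{1/2-1/(2d)})$. (For $d=1$, alternate the signs.) Lovász, Spencer, and Vesztergombi [9] proved that the hereditary discrepancy of a $k\times k$ matrix $B$ is at least $\frac12|\det B|^{1/k}$. Thus every $k\times k$ matrix $(h_j(x_i))$ has determinant at most $(C_d'k^{1/2-1/(2d)})^k$ in absolute value.

If $A$ is invertible with rows in $S$, each of its cofactors is, up to sign, $0$, $1$, or such a determinant. Since $|\det A|\ge1$, Cramer's rule gives (iii).

(iv) Let $A$ attain $W_n$. Translate the cube to $[-\frac12,\frac12]^n$ and put $h_j=\vartheta(x_j)$. For $s\in\{0,1\}^n$, let $O_s$ be the open subcube on which $(h_1,\dots,h_n)=s$. Let $\mu$ be uniform on the union of $O_0$ and the subcubes indexed by the rows of $A$. The $h_j$ are then linearly independent.

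Suppose that a nonzero $h=\vartheta(v\cdot x+b)$ belongs to their span. It is constant on each of these subcubes and vanishes on $O_0$. All the subcubes have the origin as a vertex, so $b=0$ and all $v_j\ge0$. If $v_i,v_k>0$ with $i\ne k$, choose a row in which columns $i$ and $k$ of $A$ differ. On the corresponding subcube $v\cdot x$ takes both signs, which is impossible. So $h$ is one of the $h_j$.

Given $W<W_n$, choose $a$ with rationally independent coordinates and $\|a\|_\infty>W\|Aa\|_\infty$. The function $f=\sum a_jh_j$ is its own unique best approximation, and $\|f\|_\infty=\|Aa\|_\infty$. By Lemma 3.3 and the preceding paragraph, its representation by $n$ units is unique up to order. □

## 4 A bound independent of the number of half-spaces

For $x\in\mathbb R^d$ put $\hat x=(x,1)/\sqrt{1+|x|^2}\in S^d$. We say that $\mu$ is of *Cauchy type* if it has density
$$\rho(\hat x)\,(1+|x|^2)^{-(d+1)/2},$$
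where $\rho$ is a positive even $C^\infty$ function on $S^d$. Constant $\rho$ gives the standard Cauchy distribution. The class includes every smooth positive density that is a multiple of the Cauchy density outside a compact set. It is therefore dense, in total variation, among the absolutely continuous probability measures.

In this section networks have a free constant term, and we write $N_n=\mathbb R+span_nH_d$.

**Theorem 4.1** *Let $\mu$ be of Cauchy type. The sets $N_n$ are approximatively compact in $\mathcal L_2(\mu)$, and there is a constant $C(\mu)$ with the following property. For every $n$ and every bounded $f$, each best $\mathcal L_2(\mu)$-approximation to $f$ from $N_n$ can be written as $a_0+\sum_{j=1}^na_jh_j$ with $h_j\in H_d$ and*
$$\max_{0\le j\le n}|a_j|\le C(\mu)\|f\|_\infty .$$
*If $f$ is continuous and vanishes at infinity, the representations can be chosen so that $\max_j|a_j|\to0$ as $n\to\infty$.*

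The proof compares a best approximation with the networks obtained by relocating one unit, as is done with centers in optimal quantization [4]. It then magnifies the parameter space near the largest weight and applies a Liouville theorem, following a scheme familiar from elliptic regularity [13].

We first pass to the sphere. The map $x\mapsto\hat x$ carries $\mu$ to $\rho\,d\omega$ on the upper hemisphere, where $d\omega$ is surface measure. Extend all functions to odd functions on $S^d$, and use the norm $\|\cdot\|$ of $\mathcal L_2(\rho\,d\omega)$. Put $\sigma_t(\omega)=\operatorname{sign}(t\cdot\omega)$ and $t_0=(0,\dots,0,1)$. Then $N_n$ consists of the functions
$$g=\sum_{j=0}^nb_j\sigma_{t_j},\qquad b_j\in\mathbb R,\quad t_1,\dots,t_n\in S^d. \tag{2}$$

Define the hemispherical transform by $\mathcal Hu(t)=\int\sigma_tu\,d\omega$. The measure of $\{\sigma_t\ne\sigma_{t'}\}$ is proportional to the geodesic distance $\operatorname{dist}(t,t')$. Hence
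$$\|\sigma_t-\sigma_{t'}\|^2\le C\operatorname{dist}(t,t'),\qquad|\mathcal Hu(t)-\mathcal Hu(t')|\le C\|u\|_\infty\operatorname{dist}(t,t'). \tag{3}$$

We use the standard calculus of pseudodifferential operators [14, Ch. VI], [15]. In particular, if an operator on $S^d$ has order $\nu$ and $d+\nu+k>0$, the derivatives of order $k$ of its kernel are $O(\operatorname{dist}(t,t')^{-d-\nu-k})$. Put $m=(d+1)/2$.

**Lemma 4.2** *The transform $\mathcal H$ is an isomorphism of the space of odd smooth functions and of the space of odd distributions. There is an invertible, real, symmetric, classical pseudodifferential operator $P$ on $S^d$, of order $d+1$ and with positive even principal symbol, such that $P\mathcal H(\rho u)=\mathcal H^{-1}u$ for all odd $u$.*

**Proof.** On spherical harmonics of odd degree $k$, $\mathcal H$ acts as multiplication by $(-1)^{(k-1)/2}\lambda(k)$, where
$$\lambda(k)=c_d\,\frac{\Gamma(k/2)}{\Gamma((k+d+1)/2)},\qquad c_d>0$$
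(see Rubin [12]). Since $\lambda(k)$ has order $k^{-m}$, the first assertion follows.

The operator $D=\sqrt{-\Delta+(d-1)^2/4}-(d-1)/2$ multiplies harmonics of degree $k$ by $k$. Extend $\lambda$ from $[1,\infty)$ to a positive classical symbol on $\mathbb R$. By the functional calculus [15, Ch. XII], $B=\lambda(D)$ is an invertible classical elliptic operator of order $-m$. Put $U=e^{i\pi(D-1)/2}$. On odd functions, $U=U^{-1}$ and $\mathcal H=UB=BU$.

By Egorov's theorem [15, Ch. VIII], $U^{-1}\rho^{-1}U$ is a classical operator of order zero whose principal symbol is $1/\rho$ composed with the geodesic flow at time $\pm\pi/2$. This symbol is $1/\rho(\xi/|\xi|)$. Set
$$P=B^{-1}U^{-1}\rho^{-1}UB^{-1}.$$
This operator is real because $-U^2$ is the antipodal map, which commutes with multiplication by $\rho^{-1}$. The other properties follow from the formula. □

**Lemma 4.3** *Let $P_0$ be a Fourier multiplier on $\mathbb R^d$ whose symbol is even, homogeneous of degree $d+1$, and smooth and positive away from the origin. Let $Z\subset\mathbb R^d$ be a $1$-separated set containing $0$, and let $(c_z)_{z\in Z}$ be bounded. Suppose that a measurable function $V$ satisfies $|V(u)|\le C\operatorname{dist}(u,Z)^{1/2}$ and*
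$$\int V\,P_0\varphi\,du=\sum_{z\in Z}c_z\varphi(z)\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R^d).$$
*Then all $c_z$ vanish.*

**Proof.** Write $\langle u\rangle=(1+|u|^2)^{1/2}$ and $\chi(u)=\langle u\rangle^{-3m/2}$, and let $H^s$ denote the $\mathcal L_2$-Sobolev spaces on $\mathbb R^d$.

Split $P_0=P_1+P_2$, where the symbol of $P_1$ is smooth and positive everywhere and agrees with that of $P_0$ for $|\xi|\ge1$. The convolution kernel of $P_2$ is $O(\langle u\rangle^{-d-2m})$, and $\chi(u)/\chi(u')\le C\langle u-u'\rangle^{3m/2}$. So $\chi P_2\chi^{-1}$ is bounded on $\mathcal L_2$. Also $\chi P_1\chi^{-1}-P_1$ is a pseudodifferential operator of order $2m-1$.

Thus $A=\chi P_0\chi^{-1}$ is the sum of $P_1$, an operator of order $2m-1$, and an $\mathcal L_2$-bounded operator. This has two consequences. First, if $v\in\mathcal L_2$ and $Av\in H^{-m}$, repeated inversion of $P_1$ gives $v\in H^m$. Second, interpolation gives
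$$(Av,v)\ge c\|v\|_{H^m}^2-C\|v\|_2^2\qquad(v\in H^m). \tag{4}$$

For $R\ge1$ put $V_R(u)=R^{-1/2}V(Ru)$ and $v=\chi V_R$. Then $|v|\le C\chi(u)|u|^{1/2}$. This majorant is square integrable and independent of $R$.

The distribution $Av$ is a sum of point masses on the separated set $Z/R$, with square summable coefficients. Since $m>d/2$, the sum converges in $H^{-m}$. Hence $v\in H^m$. In particular $v$ is continuous, and it vanishes on $Z/R$ by the bound on $V$. So $(Av,v)=0$, and (4) gives
$$\|\chi V_R\|_{H^m}\le C\|\chi V_R\|_2\le C' \tag{5}$$
with constants independent of $R$.

For an open set $O$ define
$$[V]_O^2=\int_O|\nabla^mV|^2\quad\text{or}\quad[V]^2_O=\iint_{O\times O}\frac{|\nabla^kV(u)-\nabla^kV(u')|^2}{|u-u'|^{d+1}}\,du\,du',$$
according as $m$ is an integer or $m=k+\frac12$. Because $2m-d=1$, we have $[V_R]_O=[V]_{RO}$. By (5),
$$[V]_{\{|u|<R\}}\le C\|\chi V_R\|_2 . \tag{6}$$
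Thus $[V]_{\mathbb R^d}<\infty$. By dominated convergence, $[V_R]_O\to0$ as $R\to\infty$ for every ball $O$ whose closure misses the origin.

By (5), along some sequence $R\to\infty$ the functions $V_R$ converge locally uniformly and weakly in $H^m_{\rm loc}$. The limit has zero seminorm on each such ball, so it is a polynomial on each component of $\mathbb R^d\setminus\{0\}$. Being bounded by $C|u|^{1/2}$, it is zero. Therefore $\|\chi V_R\|_2\to0$ along this sequence, and (6) gives $[V]_{\mathbb R^d}=0$. So $V$ is itself a polynomial bounded by $C|u|^{1/2}$. Hence $V=0$, and all $c_z$ vanish. □

**Proof of Theorem 4.1.** The proof of Theorem 3.1(i),(ii) applies to $N_n$, with the constant $1$ kept as an additional unit. Thus $N_n$ is approximatively compact, and each best approximation $g$ to a bounded $f$ satisfies
$$\|g\|_\infty\le(n+1)W_{n+1}\|f\|_\infty. \tag{7}$$

Write $g$ in the form (2) with the $2n+2$ points $\pm t_j$ distinct, merging repeated terms and adding zero terms if necessary. Put
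$$Z=\{\pm t_0,\dots,\pm t_n\},\qquad\beta=\max_j|b_j|,\qquad M=\beta+\|f\|_\infty,$$
and let $\eta\le\pi/2$ be the least distance between distinct points of $Z$. The jump of $g$ across $t_j^\perp$ is $2b_j$, so $\beta\le\|g\|_\infty$.

It suffices to estimate $\beta$. Indeed, by replacing some pairs $(b_j,t_j)$, $j\ge1$, with $(-b_j,-t_j)$ we can arrange $|\sum_{j\ge1}b_j|\le\beta$. Substituting $\sigma_{t_j}=2h_j-1$ then gives a representation on $\mathbb R^d$ with all coefficients at most $2\beta$.

Set
$$F=\mathcal H(\rho(g-f)),\qquad\alpha=\tfrac12\sum_{j=0}^nb_j(\delta_{t_j}-\delta_{-t_j}).$$
Optimality of the coefficients gives $F=0$ on $Z$. Since $g=\mathcal H\alpha$, Lemma 4.2 gives
$$PF=\alpha-\mathcal H^{-1}f. \tag{8}$$
The constants below do not depend on $n$, $f$, or $g$.

*Step 1: an estimate for $F$.* We claim that
$$|F(t)|\le CM\big(\eta\operatorname{dist}(t,Z)\big)^{1/2}\qquad(t\in S^d). \tag{9}$$

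Choose $i\ne0$ and $\tilde t\in Z$ with $\operatorname{dist}(t_i,\tilde t)=\eta$, and put $y=b_i(\sigma_{\tilde t}-\sigma_{t_i})$. Then $y$ is orthogonal to $g-f$, and $\|y\|^2\le CM^2\eta$ by (3). The function $g+y$ no longer uses the $i$th unit. So if $t'\in Z\setminus\{\pm t_i\}$ and $w=\sigma_t-\sigma_{t'}$, then $g+y+cw\in N_n$ for all real $c$. Hence
$$0\le\|g+y+cw-f\|^2-\|g-f\|^2\le2cF(t)+2\|y\|^2+2c^2\|w\|^2 .$$
It follows that $|F(t)|\le2\|y\|\|w\|$. Taking $t'$ nearest to $t$ gives
$$|F(t)|\le CM\eta^{1/2}\big(\eta+\operatorname{dist}(t,Z)\big)^{1/2}. \tag{10}$$
This proves (9) when $\operatorname{dist}(t,Z)\ge\eta/2$.

Now consider the cap of radius $\eta/2$ about $t_j$ or $-t_j$. Let $\alpha'$ be $\alpha$ with its atoms at $\pm t_j$ removed, and put $G=P^{-1}\alpha'$. Then
$$F=G+\mathcal H\big(\rho(b_j\sigma_{t_j}-f)\big).$$
The last term is $CM$-Lipschitz by (3). By (10), the oscillation of $G$ on the cap is therefore at most $CM\eta$. The operator $P^{-1}$ has order $-d-1$, and $Z$ is $\eta$-separated. So in normal coordinates on the cap the kernel estimate yields
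$$|\nabla^{d+2}G(t)|\le CM\sum_{z\in Z\setminus\{\pm t_j\}}\operatorname{dist}(t,z)^{-d-1}\le CM\eta^{-d-1}.$$
Interpolation between these two bounds gives $|\nabla G|\le CM$ on the cap. Thus $F$ is $CM$-Lipschitz there and vanishes at the center, which completes the proof of (9).

*Step 2: rescaling.* Suppose that one of the two assertions about the coefficients fails. In view of (7), there is a sequence of triples $(n,f,g)$ with $n\to\infty$ such that either

- (A) $\|f\|_\infty/\beta\to0$, or
- (B) $f$ is fixed and continuous on $S^d$, and $\beta$ stays bounded away from zero.

We omit the index of the sequence. In both cases $\beta/M$ stays bounded away from zero. Also $\eta\to0$, since $Z$ has $2n+2$ points.

Let $t_*$ be a point $t_j$ with $|b_j|=\beta$, and let $J:\mathbb R^d\to t_*^\perp$ be a linear isometry. We may assume that $(t_*,J)$ converges. The chart $\kappa(u)=(t_*+Ju)/\sqrt{1+|u|^2}$ is $1$-Lipschitz. So the sets $\{u:\kappa(\eta u)\in Z\}$ are $1$-separated and contain $0$. Attach to their points the masses of $\alpha/M$.

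Along a subsequence, these weighted sets converge locally to a $1$-separated set $Z_\infty$ with bounded masses $c_z$, and $c_0\ne0$. By (9), we may also assume that the functions $F(\kappa(\eta u))/(M\eta)$ converge weak-* on bounded sets to a function $V$ with $|V(u)|\le C\operatorname{dist}(u,Z_\infty)^{1/2}$.

Fix $\varphi\in C_c^\infty(\mathbb R^d)$. Define $\varphi_\eta(\kappa(u))=\varphi(u/\eta)$, and extend $\varphi_\eta$ by zero to $S^d$. Let $q_\eta$ be $\mathcal H^{-1}$ applied to the odd part of $\varphi_\eta$. By (8),
$$\frac1M\int F\,P\varphi_\eta\,d\omega=\frac1M\int\varphi_\eta\,d\alpha-\frac1M\int fq_\eta\,d\omega. \tag{11}$$

*Step 3: passage to the limit.* The first term on the right of (11) tends to $\sum_zc_z\varphi(z)$.

For the second term, let $\Lambda$ be the symmetric linear map that fixes $t_*^\perp$ pointwise and multiplies $t_*$ by $\eta$. We have $\varphi_\eta(t)=\varphi_1(\Lambda t/|\Lambda t|)$ and $\Lambda t\cdot\omega=t\cdot\Lambda\omega$. Therefore $q_\eta\,d\omega$ is the image of $q_1\,d\omega$ under $\omega\mapsto\Lambda\omega/|\Lambda\omega|$. So $\int|q_\eta|\,d\omega=\int|q_1|\,d\omega$, which depends only on $\varphi$.

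In case (A), the second term consequently tends to zero. In case (B), note that $\varphi_\eta\to0$ in $\mathcal L_1$, so $q_\eta\to0$ as distributions. Being bounded in $\mathcal L_1$, the $q_\eta$ then tend to zero against every continuous function. So the second term tends to zero in this case too.

For the left side of (11), let $P_0$ be the Fourier multiplier given by the principal symbol of $P$ at the limit of $t_*$, in the limiting chart. If $\pi(u,\xi)$ is the full symbol of $P$ in the chart $\kappa$, then, locally uniformly in $u$,
$$\eta^{d+1}(P\varphi_\eta)(\kappa(\eta u))=\int e^{iu\cdot\xi}\,\eta^{d+1}\pi(\eta u,\xi/\eta)\,\hat\varphi(\xi)\,d\xi+o(1)\longrightarrow P_0\varphi(u),$$
where $\hat\varphi$ is normalized by $\varphi(u)=\int e^{iu\cdot\xi}\hat\varphi(\xi)\,d\xi$.

For large fixed $R$ and $\operatorname{dist}(t,t_*)\ge R\eta$, the kernel estimate gives $|P\varphi_\eta(t)|\le C_\varphi\eta^d\operatorname{dist}(t,t_*)^{-2d-1}$. By (9), this region contributes at most
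$$C_\varphi\,\eta^{d+1/2}\int_{R\eta}^\infty s^{-d-3/2}\,ds\le C_\varphi' R^{-d-1/2}$$
to the left side of (11). Letting first $\eta\to0$ and then $R\to\infty$, we obtain
$$\int V\,P_0\varphi\,du=\sum_{z\in Z_\infty}c_z\varphi(z).$$
Lemma 4.3 now gives $c_0=0$, a contradiction. □

The same argument covers Gaussian inputs when the half-spaces pass through the origin.

**Corollary 4.4** *Let $\mu$ be a rotation invariant probability measure on $\mathbb R^{d+1}\setminus\{0\}$. Every best $\mathcal L_2(\mu)$-approximation to a bounded $f$ by a constant plus a combination of $n$ functions $\vartheta(t\cdot x)$, $t\in S^d$, has a representation with all coefficients at most $C(d)\|f\|_\infty$.*

**Proof.** Write the approximation as $c+\sum_{j=1}^nb_j\sigma_{t_j}$. By orthogonality, $c=\int f\,d\mu$, and the sum is a best approximation on $S^d$ to the odd part of the conditional expectation of $f$ given $x/|x|$. That function is bounded by $\|f\|_\infty$. The preceding proof applies with $\rho$ constant and the term $j=0$ omitted. □

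Some hypothesis on the measure is needed in Theorem 4.1, even in the plane.

**Proposition 4.5** *There is an absolutely continuous probability measure on $\mathbb R^2$ with the following property. For each $k\ge1$ and $n=6k+2$, some nonzero $f\in N_n$ has a weight of size at least $2^{k-1}\|f\|_\infty$ in every representation as a member of $N_n$.*

**Proof.** For each $k$ choose pairwise nonparallel lines $L_0,\dots,L_k$ and $L_i',L_i''$ $(0\le i<k)$ such that $L_i,L_i'',L_{i+1}$ are concurrent and there are no other triple points. Mark the triple points, the points $L_i\cap L_i'$ and $L_i'\cap L_i''$, and one point lying on $L_0$ alone. Numbers $b(L)$ attached to the lines have sum $y$ at the last point and sum zero at the other marked points exactly when
$$b(L_i)=(-2)^iy,\qquad b(L_i'')=-b(L_i')=b(L_i). \tag{12}$$

Surround each line by a strip of half-width $\tau_k$, and each marked point by a disk of radius $\tau_k$. Take $\tau_k$ so small that each disk meets only the strips of lines through its center, and so that $\sum k\tau_k<\infty$. Enclose these disks and all crossings of the strips in a large disk $D_k$. Translate the configurations successively so far that the strips of each miss the large disks of all the others.

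Let $\Omega$ be the complement of all the strips. Let $\mu$ be equivalent to Lebesgue measure on the union of $\Omega$ and the small disks. The strips cover area $O(R)$ in a disk of radius $R$, so $\Omega$ has density one at infinity.

Fix $k$. Write its lines as $L=\{\ell_L=0\}$ with $\ell_L$ affine and $|\nabla\ell_L|=1$, and put $h_L^\pm=\vartheta(\ell_L\pm\tau_k)$. Suppose that $h\in H_2$ equals $c+\sum_L(a_L^+h_L^++a_L^-h_L^-)$. On $\Omega$ this reads
$$h=c+\sum_L(a_L^++a_L^-)\vartheta(\ell_L).$$
Comparing the jumps of the two sides at infinity leaves two possibilities.

- The function $h$ is constant and all $a_L^++a_L^-$ vanish. When $h=0$, (12) with $y=0$ then shows that all coefficients vanish. So $1$ and the $h_L^\pm$ are linearly independent.
- For some $L$ and $s$, one of $h$ and $1-h$ equals $\vartheta(\ell_L+s)$ and agrees with $\vartheta(\ell_L)$ on $\Omega$. Agreement on $\Omega\cap D_k$ gives $|s|\le\tau_k$, and constancy on a small disk centered on $L$ gives $|s|\ge\tau_k$. So $h$ or $1-h$ is one of $h_L^\pm$.

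Take $y=1$ in (12). The function $\sum_Lb(L)(h_L^+-h_L^-)$ has norm one in $\mathcal L_\infty(\mu)$ and a weight of size $2^k$. Perturb its $n$ weights and its constant term slightly to make them rationally independent, and call the result $f$. By Lemma 3.3, every representation of $f$ in $N_n$ uses the same units, up to order and complementation. Its weights therefore have the same absolute values. □

## 5 Discussion

Inequality (1) uses no property of half-spaces. It therefore gives the same bound on the weights for the compact families of characteristic functions considered in [7], on any probability space. Theorem 3.1(iv) shows that half-spaces already realize the worst case.

The two theorems use optimality differently. Theorem 3.1 changes only the weights and applies to any choice of units. Theorem 4.1 also uses the optimality of the half-spaces, through the comparison that leads to (10). Its constant comes from a compactness argument and is not explicit.

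For Lebesgue measure on $[0,1]^d$ we obtain the bounds of Theorem 3.1, but we do not determine the true growth of the weights in $n$. The extremal measures in part (iv) are not Lebesgue measure on the whole cube. The proof of Theorem 4.1 does not apply either, because $\rho$ would vanish on an open set and Lemma 4.2 would fail. We also leave open whether Theorem 4.1 holds for $p\ne2$ or without the constant term.
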